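# No Order Barrier on Adapted Meshes for Constrained Linear-Quadratic Optimal Control with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order convergence theorems for direct transcription presuppose that the exact solution can be approximated to high order. Under inequality constraints this is hard to know in advance: even linear-quadratic problems have solutions with infinitely many switches.

This paper removes the presupposition for problems with linear differential-algebraic dynamics, convex quadratic running cost, constant coefficient matrices, smooth inhomogeneities, Lipschitz endpoint functions, and finite bounds on states and controls. Nothing is assumed about the index, the order of the constraints, singular arcs, uniqueness, or multipliers. For every degree $p$ there exist meshes of $\varepsilon^{-1/p-o(1)}$ intervals that carry a trajectory which obeys the bounds everywhere and has optimality gap and equality residual at most $\varepsilon$. The exponent $1/p$ is optimal. For polynomial inhomogeneities and growing degree, $\exp(C\log^{1-\kappa}(1/\varepsilon))$ coefficients suffice, with $\kappa>0$. If the endpoint cost is convex and the boundary conditions are affine, the quadratic integral penalty method attains this accuracy on these meshes. The results fail when the matrices are polynomial in time. We do not bound the cost of finding the meshes.

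## 1 Introduction

### 1.1 Three Examples

The following problems have linear dynamics, constant coefficients, and convex costs.

1. Minimize $\int y^2\,dt$ subject to $\ddot y=u$ and $|u|\le1$. The optimal control can jump infinitely often in finite time [10].
2. Minimize $\int (y+\tfrac12u^2)\,dt$ subject to $\dddot y=u$ and $y\ge0$. The optimal state can touch its bound at infinitely many isolated points [21].
3. Minimize $\int\|y\|^2dt$ subject to $\ddot y=u$, with $u$ in a planar triangle. The order in which the control visits the corners can be chaotic [24].

Larger models can couple such mechanisms with each other and with algebraic constraints. We know of no general description of the resulting solutions.

### 1.2 Scope of this Paper

Neuenhofen [17] measures a numerical solution by its optimality gap and its constraint residuals. In these measures, he proves convergence of the quadrature penalty method (QPM) without coercivity or constraint qualifications. The order in his theorem is an input: it is the order to which the exact minimizer is assumed to be approximable on the mesh. For non-smooth minimizers he points to adapted meshes, and he leaves mesh refinement to future research.

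This raises a question that precedes any refinement strategy. Do meshes of high order always exist? A solution might switch on a Cantor-like set, so that $\varepsilon^{-c}$ switches matter at accuracy $\varepsilon$. The order would then be limited, whatever the mesh and the degree. We show that this barrier does not occur for constant coefficients.

### 1.3 Contributions

**Order without assumptions on the solution.** For the problem class described in the abstract, suitable meshes give every order below $p$ (Theorem 4.1). For convex endpoint cost and affine boundary conditions, the penalty method realizes this order when its parameter is chosen by halving (Corollary 4.2).

**A bound on the number of switches.** Minimizers of piecewise quadratic integral penalty functionals with constant coefficients and polynomial data have a sub-polynomial number of significant switches (Theorem 6.1). The bound allows penalty weights that are polynomially large in the inverse accuracy.

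**Limits.** The order $p$ cannot be exceeded. For matrices that are polynomial in time, the best order can be as low as $2+\zeta$, for any $\zeta>0$ and regardless of $p$ (Proposition 4.3).

## 2 The Numerical Optimal Control Problem

### 2.1 Problem Format

We write $x=(y,u)$ for the states and controls, with $y\in W^{1,2}(0,T)$ and $u\in L^\infty(0,T)$. The problem is

$$
\begin{aligned}
\min_x\quad&\mathcal J(x):=M\big(y(0),y(T)\big)+\int_0^T\Big(\tfrac12\|Qx\|^2+g_0^{\mathsf T}x\Big)dt\\
\text{s.t.}\quad&b\big(y(0),y(T)\big)=0,\\
&\dot y=A_1x+g_1,\qquad 0=A_2x+g_2,\\
&x_{\mathtt L}\le x\le x_{\mathtt R}.
\end{aligned}\tag{1}
$$

The matrices may have any rank, and $Q=0$ is allowed. Mixed linear inequalities enter through slack controls and the algebraic equations.

### 2.2 Accuracy Measures

We use the measures of [17]. Put $f(x):=(A_1x+g_1-\dot y,\ A_2x+g_2)$ and

$$r(x):=\Big(\|f(x)\|_{L^2}^2+\|b(y(0),y(T))\|^2\Big)^{1/2}.$$

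Relative to a feasible $x^\star$, a candidate $x_h$ has

- the *optimality gap* $\delta:=\max\{0,\mathcal J(x_h)-\mathcal J(x^\star)\}$;
- the *equality residual* $\rho:=r(x_h)$;
- the *inequality residual* $\gamma$, which is its largest violation of a bound on $[0,T]$.

A *mesh* is a partition of $[0,T]$ into $N$ intervals. In the space $\mathcal X_{h,p}$, the state is continuous and has degree at most $p$ on each interval. The control has degree at most $p-1$ and may jump.

## 3 Literature Review

### 3.1 Available Results

Table 1 lists the closest results known to us. The assumptions are abbreviated.

| Reference | Problem class | Main restriction | Result |
|---|---|---|---|
| [7] | nonlinear, state constraints | first-order constraints, coercivity | first order, Euler method |
| [12] | nonlinear, control constraints | coercivity, regular solution | order limited by that regularity |
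| [13] | convex linear-quadratic, mixed constraints | constraint qualification | convergence |
| [3] | linear-quadratic | control constraints only, positive control weight | finitely many switches |
| [20] | continuous linear programs | separated structure | piecewise analytic solution |
| [5] | nonlinear, with chattering | controllability | algebraic decay of the gap in the total variation of the control |
| [17] | nonlinear, general | approximation order assumed | gap and residual in terms of that order |
| **This paper** | format (1) | constant matrices | every order below $p$, on suitable meshes |

*Table 1: Convergence and structure results for constrained optimal control.*

Conewise linear systems switch only finitely often in finite time [4]. For penalty methods one needs a count that survives as the penalty parameter tends to zero, and finiteness does not provide it.

Flexible meshes, whose nodes are decision variables, are developed in [19, 23]. The theory of optimal adaptivity [2, 9] compares algorithms with the best possible meshes. Our question is how good the best meshes are for (1).

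### 3.2 Origins of the Techniques

We compare a solution with its translates, following Nirenberg [18]. Lemma 7.4 is a frequency-wise form of Minty's correspondence between monotone relations and contractions [15], and it produces an absolute value equation [14]. The Cauchy–Binet formula is a known route to estimates that are uniform in diagonal weights [1, 22]. Geometric meshes [11, 6], dyadic pigeonholing, and Morozov's discrepancy principle [16] are classical. The new step is a count of switches across scales, in Lemma 6.3 and Section 7.3.

## 4 Main Result

The assumptions (A.1)–(A.3) are stated in Section 5. They ask for constant matrices and smooth $g_j$, finite bounds, and Lipschitz $M$ and $b$.

**Theorem 4.1.** Let (A.1)–(A.3) hold. Let $x^\star$ be any feasible point of (1), for example a local or global minimizer. For every $\varepsilon\in(0,\frac12]$ there are a mesh and $\hat x_h\in\mathcal X_{h,p}$ with

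$$\delta\le\varepsilon,\qquad\rho\le\varepsilon,\qquad\gamma=0,$$

of the following size.

(a) For any prescribed $p\ge1$ and $\zeta>0$,
$$N\le C\,\varepsilon^{-1/p-\zeta}.$$

(b) If $g_0,g_1,g_2$ are polynomials, one may instead take
$$p\le C\log(1/\varepsilon),\qquad N\le\exp\big(C\log^{1-\kappa}(1/\varepsilon)\big).$$

The constants $C$ do not depend on $\varepsilon$ or $x^\star$. The exponent $\kappa>0$ depends only on the dimension of $x$ and the degrees of the $g_j$.

*Proof:* in Section 7.2. □

Next, let $\mathcal B_h\subset\mathcal X_{h,p}$ be a compact convex set that contains all elements obeying the bounds everywhere. This covers exactly enforced bounds and the sampled bounds of [17]. The penalty method computes

$$x_{h,\omega}\in\operatorname*{arg\,min}_{x_h\in\mathcal B_h}\ \mathcal J(x_h)+\frac{r(x_h)^2}{2\omega}.\tag{2}$$

The integrals are taken exactly. For polynomial data, this is QPM with sufficiently many Gauss points.

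**Corollary 4.2.** In Theorem 4.1, let $M$ be convex and $b$ affine. On the mesh of that theorem, solve (2) for $\omega=1,\frac12,\frac14,\dots$ and stop as soon as $r(x_{h,\omega})\le2\varepsilon$.

(a) The procedure stops, and its output has $\delta,\rho\le2\varepsilon$. With exactly enforced bounds, $\gamma=0$.

(b) Suppose also that the bounds are enforced exactly, and that for some $\Lambda\ge0$ all candidates within the bounds satisfy $\mathcal J+\Lambda r\ge\mathcal J(x^\star)$. Then
$$\|Q(x_{h,\omega}-x^\star)\|_{L^2}^2\le8(1+\Lambda)\varepsilon.$$

*Proof:* in Section 7.6. □

**Proposition 4.3.**

(a) For every $p$ there is a feasible problem with (A.1)–(A.3) for which $\rho\ge cN^{-p}$ on $\mathcal X_{h,p}$, for every mesh.

(b) For every integer $k\ge1$ there is a feasible problem that satisfies (A.1)–(A.3), except that $A_2$ is polynomial in $t$, with the following property. For small $\varepsilon$, every mesh and degree that admit $\rho\le\varepsilon$ satisfy
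$$Np\ge c\,\varepsilon^{-2k/(4k+3)}.$$

*Proof:* in Section 7.7. □

## 5 All Assumptions

**(A.1) Constant Coefficients.** The matrices $A_1,A_2,Q$ do not depend on $t$. The functions $g_0,g_1,g_2$ belong to $\mathcal C^\infty([0,T])$.

**(A.2) Finite Bounds.** The vectors $x_{\mathtt L}<x_{\mathtt R}$ are constant and finite.

**(A.3) Lipschitz Endpoint Functions.** The functions $M$ and $b$ are Lipschitz continuous for arguments within the state bounds.

Assumption (A.2) does not ask for a strictly feasible trajectory. The equations may force every feasible trajectory onto the bounds.

## 6 Convergence Analysis

### 6.1 Notation

We write $D=d/dt$. The symbols $v_+$, $v_-$ and $|v|$ act on each component, so that $v=v_+-v_-$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For an interval $J$, the interval $\lambda J$ has the same centre and $\lambda$ times the length. *Dyadic subintervals* arise by repeated bisection.

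Fix an integer $d\ge1$ and a real $m\times n$ polynomial matrix $A(z)$ with a non-zero $n\times n$ minor. Put

$$\nu:=d+2n\deg A,\qquad\kappa:=\frac1{6\nu+8}.$$

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $A$ and $d$.

### 6.2 Extremals of Penalty Functionals

Let $\alpha^+,\alpha^-$ be positive diagonal matrices, called *weights*. We call $v\in L^2(I;\mathbb R^m)$ an *extremal* on $I$ if

$$v=A(D)x-g,\qquad A(-D)^{\mathsf T}\big(\alpha^+v_+-\alpha^-v_-\big)=0\tag{3}$$

hold in the sense of distributions, for some $x$ and some polynomial $g$ of degree less than $d$. These are the Euler–Lagrange equations of

$$\frac12\int_I\sum_i\Big(\alpha_i^+(v_i)_+^2+\alpha_i^-(v_i)_-^2\Big)dt.$$

An extremal is *normalized* if $|I|\le1$ and $\|v\|_{L^2}\le1$. For $L\in\mathbb N$, an interval $J$ is *$L$-switching* if, for some $i$,

$$\int_J(v_i)_+\ge2^{-L}\qquad\text{and}\qquad\int_J(v_i)_-\ge2^{-L}.$$

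The first theorem counts these intervals. The second turns the count into an approximation.

**Theorem 6.1.** Let $v$ be a normalized extremal on $I$ with weights in $[2^{-L},1]$, and let $3J^0\subset I$. Then at most $2^{CL^{1-\kappa}}$ dyadic subintervals of $J^0$ are $L$-switching.

*Proof:* in Section 7.3. □

**Theorem 6.2.** Let $\varepsilon\in(0,\frac12]$, and let $v$ be a normalized extremal on $I$ with weights in $[\varepsilon,1]$. Then there is a piecewise polynomial $\tilde v$ with $\|v-\tilde v\|_{L^1(I)}\le\varepsilon$. It has degree at most $C\log(1/\varepsilon)$ and at most $\exp(C\log^{1-\kappa}(1/\varepsilon))$ pieces.

*Proof:* in Section 7.4. □

### 6.3 Fundamental Lemma

After its positive and negative parts are scaled separately, an extremal solves an equation

$$q(D)\,w=(qK)(D)\,|w|.\tag{4}$$

Here $(q,K)$ is a *contractive pair*. This means that $q$ is a real polynomial of degree between $1$ and $\nu$, that $K$ is a real rational $m\times m$ matrix, that $qK$ is polynomial, and that $\|K(\mathrm i\xi)\|\le1$ for all real $\xi$.

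Translation changes $w$ by more than it changes $|w|$, and each change of sign contributes to the excess. The contraction $K$ cannot produce this excess. It must come from the ends of the interval or from slow modes of $q$. The following lemma quantifies this.

Fix $C_0\ge1$. Given integers $L,H\ge2$ and a power of two $a_f\le L^{-2}$, put

$$R_0:=a_f^{-2},\qquad R_1:=R_0^{6H^2},\qquad R_2:=R_1^{6H^2},\qquad a_s:=R_2^{-6H^2}.\tag{5}$$

An interval $J=[j,j+1]$, $j\in\mathbb Z$, is a *good window* of $w$ if:

- **(G1)** for some $i$, both $\int_{3J}(w_i)_+\ge\frac14$ and $\int_{3J}(w_i)_-\ge\frac14$;
- **(G2)** for each $R\in\{R_0,R_1,R_2^2\}$, the $R$-neighbourhood of $J$ lies in the domain of $w$, and the integral of $\|w\|$ over it is at most $R^{2H}$.

**Lemma 6.3 (Fundamental Lemma).** Let $L$ be sufficiently large in terms of $m,\nu,C_0$, and let $a_s\ge2^{-2L}$. Let $w$ solve (4) on an interval, with a contractive pair and $\|w\|_{L^2}\le2^{4L}$. Suppose that each zero of $q$ satisfies

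$$|z|\le a_s\qquad\text{or}\qquad a_f\le|z|\le C_0|\operatorname{Re}z|.\tag{6}$$

Cut an interval $B^\ast$ with integer endpoints and length $R_2$ into *blocks* of length $R_1$. Then fewer than $R_1^{4H}$ blocks contain $R_0^{5H}$ or more good windows.

*Proof:* in Section 7.1. □

## 7 Proofs of all Theorems

### 7.1 Proof of the Fundamental Lemma 6.3

We use two auxiliary results. All constants in this subsection depend only on $m,\nu,C_0$.

**Lemma 7.1.** Let $(q,K)$ be a contractive pair with (6), where $0<4a_s\le a_f$. Then the Fourier multiplier $K(D)$ is a constant matrix plus convolution with an integrable kernel $\mathsf k$, and

$$\|\mathsf k(t)\|\le Ca_s+C|t|^{-1}e^{-ca_f|t|}.$$

*Proof:* in Section 7.5. □

**Lemma 7.2.** There is $r_0\in(0,\frac14)$ with the following property. Let $q$ be a real polynomial of degree between $1$ and $\nu$ whose zeros satisfy $|z|\le C_0(1+|\operatorname{Re}z|)$. Let $\varphi$ be a real solution of $q(D)\varphi=0$ on $(-1,1)$.

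(a) For complex $|t|\le2r_0$, we have $|\varphi(t)|\le C\|\varphi\|_{L^1}$.

(b) Suppose no zero has $1<|z|<\Lambda$, where $\Lambda>4$. Let $\varphi^s$ be the part of the exponential polynomial $\varphi$ with exponents $|z|\le1$. On $[-r_0,r_0]$, the function $\varphi^s$ has at most $\nu$ intervals of monotonicity, and $|\varphi-\varphi^s|\le Ce^{-c\Lambda}\|\varphi\|_{L^1}$.

*Proof:* in Section 7.5. □

**Structure of the Proof.** Suppose that $Y:=R_1^{4H}$ blocks $B_1<\dots<B_Y$ each contain at least $R_0^{5H}$ good windows. We write $w$ as $K(D)|w|$ plus a remainder. We then find a block on which the remainder is almost constant. On that block, comparison with translates gives a contradiction.

**Splitting off the Remainder.** Let $I^\ast$ be concentric with $B^\ast$ and have half-length $\lambda:=2R_2/r_0$. It lies in the $R_2^2$-neighbourhood of each good window in $B^\ast$. Let $e:=|w|$ on $I^\ast$ and $e:=0$ elsewhere. By (G2),

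$$\|e\|_{L^1}\le R_2^{4H}.\tag{7}$$

By (4), the remainder $\varphi:=w-K(D)e$ solves $q(D)\varphi=0$ on $I^\ast$. By Plancherel's theorem, $\|\varphi\|_{L^2(I^\ast)}\le2^{4L+1}$.

Rescale $I^\ast$ to $(-1,1)$. This multiplies the zeros of $q$ by $\lambda$, and we have $\lambda a_s\le1$ and $\lambda a_f\ge L^2$. Lemma 7.2(b) therefore applies to each component. On $B^\ast$, each $\varphi_i^s$ has at most $\nu$ intervals of monotonicity, and

$$\|\varphi-\varphi^s\|\le C2^{4L}e^{-cL^2}\le a_s.\tag{8}$$

Since $a_fR_0\ge L^2$, Lemma 7.1 gives

$$|t|\,\|\mathsf k(t)\|\le C\quad\text{for }|t|\le R_0,\qquad\|\mathsf k(t)\|\le Ca_s\quad\text{for }|t|\ge R_0/2.\tag{9}$$

**Bounding the Remainder on Good Windows.** Let $J\subset B^\ast$ be a good window. Let $\psi\ge0$ be a translate of a fixed smooth function, supported in $J$ and with integral one. Split $e=e'+e''$, where $e'$ is the restriction of $e$ to the $R_0$-neighbourhood of $J$. Then

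$$
\begin{aligned}
\Big\|\int\psi\,w\Big\|&\le CR_0^{2H}&&\text{by (G2)},\\
\Big\|\int\psi\,K(D)e'\Big\|&\le C\|\hat\psi\|_{L^1}\|e'\|_{L^1}\le CR_0^{2H}&&\text{by Parseval and (G2)},\\
\Big\|\int\psi\,K(D)e''\Big\|&\le Ca_sR_2^{4H}\le C&&\text{by (7) and (9)}.
\end{aligned}
$$

Together with (8), this gives for all $i,j$ a point $\tau_{j,i}\in B_j$ with

$$|\varphi^s_i(\tau_{j,i})|\le CR_0^{2H}.\tag{10}$$

**Selecting a Block.** For $3\le j\le Y-2$, the interval $3B_j$ lies in $[\tau_{j-2,i},\tau_{j+2,i}]$. For all but $4m\nu$ of these indices $j$, every component $\varphi^s_i$ is monotone on its respective interval.

Sum $|\varphi_i^s(\tau_{j+2,i})-\varphi_i^s(\tau_{j-2,i})|$ over $i$ and over the remaining $j$. Within each interval of monotonicity and each residue class of $j$ modulo four, the sum telescopes. By (10), the total is at most $CR_0^{2H}$. Using (8), we obtain a block $B=B_j$ with

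$$\sup_{t,t'\in3B}\|\varphi(t)-\varphi(t')\|\le CR_0^{2H}/Y+2a_s\le CR_1^{-2H}.\tag{11}$$

**Comparing with Translates.** Let $J'$ and $J''$ be the first and last good window in $B$. Let $[t_1,t_2]$ be the convex hull of $3J'\cup3J''$, and put

$$\chi(t):=\max\{0,\,1-\operatorname{dist}(t,[t_1,t_2])\}.$$

For $\sigma\in(0,3)$, write $\Delta w:=w(\cdot+\sigma)-w$, and likewise for other functions. The multiplier commutes with translations. Hence

$$\chi\Delta w=K(D)(\chi\Delta e)+E+\chi\Delta\varphi,$$

where

$$E(t):=\int\big(\chi(t)-\chi(t')\big)\mathsf k(t-t')\Delta e(t')\,dt'.$$

Take the scalar product with $\chi\Delta w$. Since $K(D)$ is a contraction on $L^2$,

$$\tfrac12\Big(\|\chi\Delta w\|_{L^2}^2-\|\chi\Delta e\|_{L^2}^2\Big)\le\langle\chi\Delta w,\chi\Delta\varphi\rangle+\langle\chi\Delta w,E\rangle.\tag{12}$$

We bound the right-hand side in three parts.

- The interval $[t_1-1,t_2+4]$ lies in $3B$. It is covered by the $R_1$-neighbourhoods of $J'$ and $J''$. By (G2) and (11), the first term is at most $C$.
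- The second term is a double integral. By (7) and (9), the pairs with $|t-t'|\ge R_0/2$ contribute at most $Ca_sR_2^{8H}\le C$.
- For the other pairs, $|\chi(t)-\chi(t')|\,\|\mathsf k(t-t')\|\le C$ by (9). If $\chi(t)\ne\chi(t')$, then $t,t',t+\sigma,t'+\sigma$ lie within $R_0$ of $J'$ or $J''$. By (G2), these pairs contribute at most $CR_0^{4H}$.

For real numbers $s,s'$ we have

$$(s-s')^2-(|s|-|s'|)^2=4(s_+s'_-+s_-s'_+).$$

So the left-hand side of (12) equals

$$2\sum_i\int\chi(t)^2\Big((w_i)_+(t)\,(w_i)_-(t+\sigma)+(w_i)_-(t)\,(w_i)_+(t+\sigma)\Big)dt.$$

Integrate over $\sigma\in(0,3)$. At least a third of the good windows $J\subset B$ have non-overlapping intervals $3J$. By (G1), each of them contributes at least $2\int_{3J}(w_i)_+\int_{3J}(w_i)_-\ge\frac18$. Therefore

$$R_0^{5H}/24\le CR_0^{4H}.$$

Since $R_0\ge L^4$, this is false for large $L$. □

### 7.2 Proof of Main Theorem 4.1

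**Structure of the Proof.** The trajectory $x^\star$ may be arbitrarily rough. We replace it by the minimizer of a penalty functional with the same endpoints, and apply Theorem 6.2 to that minimizer. Finally we restore the bounds and lower the degree.

Rescale time so that $T=1$. Here constants may depend on the problem data, $p$ and $\zeta$, but not on $x^\star$ or $\varepsilon$. It suffices to treat small $\varepsilon$ and to reach $\delta,\rho\le C\varepsilon$.

**The Penalty Functional.** Put $\omega:=\varepsilon^{16}$.

In case (a), fix an integer $d\ge\max\{9,32/\zeta\}$. Approximate each $g_j$ to uniform accuracy $\omega$ by a piecewise polynomial $\tilde g_j$ of degree less than $d$, on a grid of at most $C\omega^{-1/d}$ cells. In case (b), use one cell, $\tilde g_j=g_j$, and $d$ larger than the degrees of the $g_j$.

Let $\tilde f$ be $f$ with these data. Let $\mathcal R$ and $\tilde{\mathcal R}$ be the running cost integrals with $g_0$ and $\tilde g_0$. With $\pi(\tau):=\tau_+^2/(2\omega)+\omega\tau_-^2/2$, define

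$$\Phi(x):=\int_0^1\Big(\frac{\|Qx\|^2}2+\frac\omega2\Big\|x+\frac{\tilde g_0}\omega\Big\|^2+\frac{\|\tilde f(x)\|^2}{2\omega}+\sum_j\big(\pi(x_j-x_{\mathtt R,j})+\pi(x_{\mathtt L,j}-x_j)\big)\Big)dt.$$

This functional is convex, continuous and coercive on $W^{1,2}\times L^2$. Let $x=(y,u)$ minimize it subject to $y(0)=y^\star(0)$ and $y(1)=y^\star(1)$. Let $\bar x=(\bar y,\bar u)$ be the pointwise projection of $x$ onto the bounds.

Expanding the second square in $\Phi(x)\le\Phi(x^\star)$ gives

$$\tilde{\mathcal R}(x)+\frac{\|\tilde f(x)\|_{L^2}^2+\|x-\bar x\|_{L^2}^2}{2\omega}\le\tilde{\mathcal R}(x^\star)+C\omega.$$

Since $\tilde{\mathcal R}(x)\ge-C-C\|x-\bar x\|_{L^2}$, it follows that

$$\|f(x)\|_{L^2}+\|x-\bar x\|_{L^2}\le C\omega^{1/2},\qquad\mathcal R(x)\le\mathcal R(x^\star)+C\omega.\tag{13}$$

In particular $\|\dot y\|_{L^2}\le C$. Interpolation between $L^2$ and $W^{1,2}$ then gives

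$$\|y-\bar y\|_{L^\infty}\le C\omega^{1/4}.\tag{14}$$

**Applying Theorem 6.2.** On each cell,

$$v:=\big(Qx,\ x+\tilde g_0/\omega,\ \tilde f(x),\ x-x_{\mathtt R},\ x_{\mathtt L}-x\big)$$

is an extremal. Its matrix $A(z)$ has degree at most one, contains an identity block, and does not depend on $\omega$. After multiplication by $\omega$, the weights lie in $[\omega^2,1]$. Also $\|v\|_{L^2}\le C/\omega$, and positive multiples of extremals are extremals.

Normalize $v$ and apply Theorem 6.2 with accurac$\,$y $\omega^3$ on each cell. The function $s:=(\dot y,u)$ is a fixed linear image of $v$, plus a polynomial. We thus obtain a piecewise polynomial $\tilde s$ with $\|s-\tilde s\|_{L^1}\le C\omega$. Its degree $p_0$ and its number of pieces $N_1$ satisfy

$$p_0\le C\log(1/\varepsilon),\qquad N_1\le\#\{\text{cells}\}\cdot\exp\big(C\log^{1-\kappa}(1/\varepsilon)\big)\le\omega^{-1/8}.\tag{15}$$

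**Controlling the Overshoot.** The function $\bar s:=(A_1\bar x+g_1,\bar u)$ takes values in a fixed box $\mathcal S$, whose control factor is given by the control bounds. By (13), $\|s-\bar s\|_{L^2}\le C\omega^{1/2}$. Hence $\|\tilde s-\bar s\|_{L^1}\le C\omega^{1/2}$.

Consider one component of $\tilde s$ on a piece $P$ with $|P|\ge\omega^{1/4}$. Normalize the corresponding side of $\mathcal S$ to $[-1,1]$. Suppose that the component has maximum modulus $1+\tau$ on $P$, where $\tau>0$.

By Markov's inequality, its derivative is at most $2p_0^2(1+\tau)/|P|$. So its modulus is at least $1+\tau/2$ on an interval of length $|P|\tau/(4p_0^2(1+\tau))$. Consequently

$$\frac{|P|\,\tau^2}{8p_0^2(1+\tau)}\le C\omega^{1/2},$$

and therefore $\tau\le Cp_0\omega^{1/8}\le\varepsilon$.

On the shorter pieces, redefine $\tilde s$ as the centre of $\mathcal S$. By (15), their total length is at most $\omega^{1/8}$. Now $\tilde s$ lies everywhere within $C\varepsilon$ of $\mathcal S$, and $\|\tilde s-\bar s\|_{L^1}\le C\omega^{1/8}$. Both functions are bounded, so

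$$\|\tilde s-s\|_{L^2}\le C\omega^{1/16}=C\varepsilon.\tag{16}$$

**Lowering the Degree.** In case (b), put $p:=p_0+1$ and $N:=N_1$.

In case (a), split each piece into $\lceil2p_0^2\varepsilon^{-1/p}\rceil$ equal parts. On each part, replace $\tilde s$ by a Taylor polynomial of degree $p-1$. Markov's inequality, applied $p$ times, bounds the uniform error by $C\varepsilon$. Since $\omega^{-1/d}\le\varepsilon^{-\zeta/2}$, the bound (15) gives $N\le C\varepsilon^{-1/p-\zeta}$.

**Assembling the Candidate.** Integrate the first block of $\tilde s$ from $y^\star(0)$ to obtain $\tilde y$. Let $\tilde u$ be the second block. Then $(\tilde y,\tilde u)\in\mathcal X_{h,p}$.

By (14) and (16), this pair violates the bounds by at most $C\varepsilon$. Contract it towards $(x_{\mathtt L}+x_{\mathtt R})/2$ by a factor $1-C'\varepsilon$. By (A.2), the result $\hat x_h$ has $\gamma=0$ for a sufficiently large constant $C'$.

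The distance from $\hat x_h$ to $x$ in $W^{1,2}\times L^2$ is at most $C\varepsilon$. In particular, the endpoint states of $\hat x_h$ are within $C\varepsilon$ of those of $x^\star$. Now (13) and (A.3) give $\delta,\rho\le C\varepsilon$. □

### 7.3 Proof of Theorem 6.1

For a positive diagonal matrix $\Omega$, put

$$G_\Omega(z):=A(-z)^{\mathsf T}\Omega A(z),\qquad q_\Omega(z):=z^d\det G_\Omega(z).$$

**Lemma 7.3.** There is $C_0\ge1$, depending only on $A$, such that $q_\Omega\ne0$ for every $\Omega$, and each zero of $q_\Omega$ satisfies $|z|\le C_0$ or $|z|\le C_0|\operatorname{Re}z|$.

*Proof:* in Section 7.5. □

**Lemma 7.4.** Let $v$ be an extremal. Let $\beta^\pm$ be positive diagonal matrices such that $(\alpha_i^++\alpha_i^-)\beta_i^+\beta_i^-$ does not depend on $i$. Then

$$w:=(\beta^+)^{-1}v_+-(\beta^-)^{-1}v_-$$

solves (4) with a contractive pair of the form $(q_\Omega,K)$.

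*Proof:* in Section 7.5. □

**Structure of the Proof.** We assume that there are too many switching intervals. We select a level above which their number grows quickly while the integrals of $v_\pm$ grow moderately. Many intervals of this level admit the same scaling $\beta^\pm$. They become good windows and contradict the Fundamental Lemma.

By the Cauchy–Schwarz inequality, a switching interval has length at least $2^{-2L}$. Its level in the bisection of $J^0$ is therefore at most $2L$. So we may assume that $L$ is large, and it suffices to treat a single level $\ell^\ast\le2L$.

Call the switching intervals of that level *leaves*, and let $S_0$ be their number. Put

$$H:=\lceil L^\kappa\rceil,\qquad\eta:=2^{-3L-3},\qquad C_1:=2+14m.$$

We derive a contradiction from

$$S_0>L^3\,2^{(C_1+1)L/H}.\tag{17}$$

**Selecting a Level.** For a given leaf, let $J_\ell$ be its ancestor of level $\ell$. Let $S_\ell$ be the number of leaves in $J_\ell$.

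Fix $\ell'<\ell$. An interval of level $\ell'$ has $2^{\ell-\ell'}$ subintervals of level $\ell$. So the leaves with $S_\ell<L^{-3}2^{\ell'-\ell}S_{\ell'}$ form a fraction at most $L^{-3}$ of all leaves. There are $O(L^2)$ pairs of levels. Hence at least half of the leaves satisfy

$$S_{\ell'}\le L^3\,2^{\ell-\ell'}S_\ell\qquad\text{for all }\ell'\le\ell.\tag{18}$$

Call these leaves *regular*. For dyadic $J$, define

$$\mu_i^\pm(J):=\eta+\int_{3J}(v_i)_\pm\in[\eta,2],\qquad\Pi(J):=|J|\prod_i\mu_i^+(J)\mu_i^-(J).$$

No factor of $\Pi$ decreases when $J$ is replaced by its parent.

For each regular leaf, choose a level $\ell\le\ell^\ast$ that minimizes $S_\ell^H/\Pi(J_\ell)$. For $\ell'\le\ell$, minimality says that

$$\Pi(J_{\ell'})/\Pi(J_\ell)\le(S_{\ell'}/S_\ell)^H.$$

With $R:=2^{\ell-\ell'}$ and (18), this yields

$$S_{\ell'}\ge R^{1/H}S_\ell,\qquad\mu_i^\pm(J_{\ell'})\le(L^3R)^H\mu_i^\pm(J_\ell).\tag{19}$$

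Comparison with the level $\ell^\ast$ gives $S_\ell^H\le2^{2L}(2/\eta)^{2m}\le2^{C_1L}$. By (17), and (18) with $\ell'=0$, we conclude that

$$\ell>L/H.\tag{20}$$

**Selecting a Common Scaling.** Sort the regular leaves by the integers $\ell$, $\lfloor\log_2S_\ell\rfloor$ and $\lceil\log_2\mu_i^\pm(J_\ell)\rceil$. Each of these takes $O(L)$ values. So one class contains at least $\theta S_0$ leaves, where $\theta:=(CL)^{-2m-2}$.

Call the leaves in this class *chosen*, and call their ancestors of level $\ell$ *windows*. There are numbers $S$ and $\bar\mu_i^\pm\in[\eta,2]$ such that each window $J$ contains between $S$ and $2S$ leaves, and

$$\bar\mu_i^\pm/2<\mu_i^\pm(J)\le\bar\mu_i^\pm.$$

Let $\Gamma$ be the largest of the numbers $(\alpha_i^++\alpha_i^-)\bar\mu_i^+\bar\mu_i^-$, attained at $i=i_0$. Windows contain switching leaves, so $\Gamma\ge2\cdot2^{-3L}$. It follows that $\bar\mu_{i_0}^\pm\ge\Gamma/4\ge4\eta$. Thus every window satisfies

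$$\int_{3J}(v_{i_0})_\pm\ge\bar\mu_{i_0}^\pm/4.\tag{21}$$

Define

$$\beta_i^+:=\bar\mu_i^+,\qquad\beta_i^-:=\frac{\Gamma}{(\alpha_i^++\alpha_i^-)\bar\mu_i^+}.$$

Then $\beta_i^\pm\ge\bar\mu_i^\pm\ge\eta$, and $\beta_{i_0}^\pm=\bar\mu_{i_0}^\pm$. Let $h\le2^{-\ell}$ be the length of a window and $t_0$ the left end of $J^0$. Put

$$w(\tau):=h\big((\beta^+)^{-1}v_+-(\beta^-)^{-1}v_-\big)(t_0+h\tau).$$

From now on, lengths refer to the variable $\tau$. The windows become unit intervals with integer endpoints. We have $\|w\|_{L^2}\le1/\eta\le2^{4L}$.

By Lemma 7.4, $w$ solves (4) with a contractive pair. The zeros of its polynomial $q$ are those of some $q_\Omega$, multiplied by $h$.

**Selecting a Gap between the Zeros.** Put

$$a_0:=2^{-\lceil2\log_2L\rceil},\qquad a_{j+1}:=a_j^{432H^6}.$$

Since $\kappa(6\nu+7)<1$,

$$\log_2(C_0/a_{\nu+1})\le CH^{6\nu+6}\log L\le L/H<\ell\le2L.\tag{22}$$

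By Lemma 7.3 and (22), every zero of $q$ with $|z|>a_{\nu+1}$ satisfies $|z|\le C_0|\operatorname{Re}z|$.

The polynomial $q$ has at most $\nu$ zeros. So one of the annuli $a_{j+1}<|z|<a_j$, $0\le j\le\nu$, contains none. Take $a_f:=a_j$. Then (5) gives $a_s=a_{j+1}$, and (6) holds. By (22), $a_s\ge2^{-2L}$ and $R_2^2\le2^\ell$.

Every window is good. Indeed, (G1) is (21). For (G2), the $R$-neighbourhood of a window lies in $3J_{\ell'}$, where $R=2^{\ell-\ell'}$. By (19) and $R\ge L^4$, the integral of $\|w\|$ over it is at most $2m(L^3R)^H\le R^{2H}$.

**Counting Windows and Blocks.** The blocks are the dyadic intervals of length $R_1$. Call a block *dense* if it contains leaves and a fraction at least $\theta/2$ of them is chosen.

By (19), a dense block contains at least $R_1^{1/H}S$ leaves. Each window contains at most $2S$. So the number of windows in a dense block is at least

$$\tfrac\theta4R_1^{1/H}=\tfrac\theta4R_0^{6H}\ge R_0^{5H}.$$

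At least $\theta S_0/2$ chosen leaves lie in dense blocks. Hence there is a dyadic interval $B^\ast$ of length $R_2$ in which such leaves occur and form a fraction at least $\theta/2$ of its leaves.

By (19) again, $B^\ast$ contains at least $\frac\theta4R_2^{1/H}$ windows that lie in dense blocks. A block holds at most $R_1$ windows. The number of dense blocks in $B^\ast$ is therefore at least

$$\tfrac\theta4R_1^{6H-1}\ge R_1^{4H}.$$

This contradicts Lemma 6.3, so (17) is false. Summing over the levels proves the theorem. □

### 7.4 Proof of Theorem 6.2

We use Stechkin's multiplier theorem [8, Chap. 3]. A function of bounded variation on $\mathbb R$ is a Fourier multiplier on $L^{4/3}(\mathbb R)$. Its multiplier norm is at most an absolute constant times the sum of its supremum and its total variation.

**Structure of the Proof.** We bisect until no interval is switching. On each resulting interval, $v$ is close to an exponential polynomial. That function is approximated on a geometric mesh.

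We may assume that $\varepsilon$ is small. Put $L:=\lceil8\log_2(1/\varepsilon)\rceil$.

**Bisection.** Remove two end pieces of relative length $2^{-L}$ from $I$, and put $\tilde v:=0$ there. This causes an $L^1$ error of at most $2^{1-L/2}$.

Partition the rest into $O(L)$ intervals $J^0$ with $3J^0\subset I$. Bisect every interval that is $L$-switching, and repeat. By Theorem 6.1, the process ends with at most $2^{CL^{1-\kappa}}$ intervals. Let $J$ be one of them.

**Freezing the Signs.** Put $\Omega_i:=\alpha_i^+$ if $\int_J(v_i)_-<2^{-L}$, and $\Omega_i:=\alpha_i^-$ otherwise. On $J$, write

$$\alpha^+v_+-\alpha^-v_-=\Omega v+v^\circ,$$

and extend $v^\circ$ by zero. Since $J$ is not switching, $\|v^\circ\|_{L^1}\le m2^{-L}$. Also $\|v^\circ\|_{L^2}\le1$. Hence $\|v^\circ\|_{L^{4/3}}\le C2^{-L/2}$.

Put $P(z):=A(z)G_\Omega(z)^{-1}A(-z)^{\mathsf T}$. The matrix $\Omega^{1/2}P(\mathrm i\xi)\Omega^{1/2}$ is an orthogonal projector, so $\|P(\mathrm i\xi)\|\le1/\varepsilon$. The entries of $P$ are rational of bounded degree. Their total variation on the imaginary axis is therefore at most $C/\varepsilon$.

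By (3), $G_\Omega(D)x+A(-D)^{\mathsf T}v^\circ$ is a polynomial of degree less than $d$ on $J$. Apply $D^dA(D)\operatorname{adj}G_\Omega(D)$ to it. This shows that $\varphi:=v+P(D)v^\circ$ solves $q_\Omega(D)\varphi=0$ on $J$. By the theorems of Stechkin and Plancherel,

$$\|v-\varphi\|_{L^1(J)}\le C2^{-L/2}/\varepsilon,\qquad\|\varphi\|_{L^2(J)}\le2/\varepsilon.$$

**Geometric Mesh.** Remove two end pieces of relative length $2^{-L}$ from $J$, and put $\tilde v:=0$ there. Partition the rest into $O(L)$ intervals $J'$ with $r_0^{-1}J'\subset J$.

By Lemma 7.3, we can apply Lemma 7.2(a) after rescaling $r_0^{-1}J'$ to $(-1,1)$. It bounds $\varphi$ by $C/(\varepsilon|J'|)$ on the complex disc with diameter $2J'$. Let $\tilde v$ on $J'$ be the Taylor polynomial of $\varphi$ of degree $L$ at the midpoint. Then

$$\|\varphi-\tilde v\|_{L^1(J')}\le C2^{-L}/\varepsilon.$$

The sum of all errors is at most $CL\,2^{CL^{1-\kappa}}2^{-L/2}/\varepsilon$. Since $2^{-L/2}\le\varepsilon^4$, this is at most $\varepsilon$ for small $\varepsilon$. □

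### 7.5 Proofs of Lemmas 7.1–7.4

**Proof of Lemma 7.1.** The matrix $K$ is bounded at infinity and has no pole on the imaginary axis. For $t>0$, the kernel $\mathsf k(t)$ is the sum of the residues of $e^{zt}K(z)$ in the left half-plane. The case $t<0$ is symmetric.

Let $z_j$ be the zeros of $q$ in the open left half-plane, with multiplicity. Apply the maximum principle to $K(z)\prod_j(z-z_j)/(z+\bar z_j)$. It gives

$$\|K(z)\|\le\prod_j\frac{|z|+|z_j|}{|z-z_j|}\qquad\text{for }\operatorname{Re}z\le0.$$

By (6), the poles lie in the interiors of the two sets

$$\{|z|\le2a_s,\ \operatorname{Re}z\le0\},\qquad\{|z|\ge a_f/2,\ -\operatorname{Re}z\ge|z|/(2C_0)\}.$$

On both boundaries $\|K\|\le C$. On the imaginary axis this is the hypothesis, and elsewhere it follows from the product bound and (6).

The contour integral around the first set is at most $Ca_s$. The integral around the second is at most $C(a_f+1/t)e^{-a_ft/(4C_0)}$. The claim follows. □

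**Proof of Lemma 7.2.** Let $q$ be monic with zeros $z_j$. Fix a smooth $\chi$ with compact support in $(-1,1)$ and $\chi=1$ on $[-\frac12,\frac12]$. Then

$$q(D)(\chi\varphi)=F^-+F^+,$$

with $F^-$ supported in $[-1,-\frac12]$ and $F^+$ in $[\frac12,1]$. Put $\hat F^\pm(z):=\int e^{-z\tau}F^\pm(\tau)\,d\tau$.

Let $\mathcal D$ be the union of the closed unit discs around the $z_j$. Let $\mathcal D^-$ consist of those components of $\mathcal D$ that meet the closed left half-plane, and let $\mathcal D^+$ be the rest. On $\mathcal D^-$ we have $\operatorname{Re}z\le2\nu$.

Consider the function that equals $\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D^-}e^{zt}q(z)^{-1}dz$ for $t>0$, and $-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D^+}e^{zt}q(z)^{-1}dz$ for $t<0$. It differs from the causal fundamental solution of $q(D)$ by a homogeneous solution. Convolving it with $F^-+F^+$ gives, for $|t|<\frac12$,

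$$\varphi(t)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D^-}\frac{e^{zt}\hat F^-(z)}{q(z)}\,dz-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D^+}\frac{e^{zt}\hat F^+(z)}{q(z)}\,dz.\tag{23}$$

Both sides are entire, so (23) holds for all complex $t$.

The coefficients of $q$ are bounded by $\bar q:=\prod_j(1+|z_j|)$. Integration by parts moves all derivatives in $\hat F^\pm$ away from $\varphi$. On $\partial\mathcal D^\pm$, this gives

$$|\hat F^\pm(z)|\le C\bar q\,(1+|z|)^\nu e^{-|\operatorname{Re}z|/2}\|\varphi\|_{L^1}.$$

On the contours, $|z-z_j|\ge1$, and so $1+|z_j|\le(2+|z|)|z-z_j|$. Hence $|q(z)|\ge\bar q\,(2+|z|)^{-\nu}$. Moreover $|z|\le C(1+|\operatorname{Re}z|)$ there.

For sufficiently small $r_0$ and complex $|t|\le2r_0$, the integrands in (23) are therefore bounded by $Ce^{-c|z|}\|\varphi\|_{L^1}$. The contours have total length at most $2\pi\nu$. This proves (a).

In (b), the difference $\varphi-\varphi^s$ is the contribution of the contours in $|z|\ge\Lambda-1$. This proves the estimate.

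It remains to show monotonicity. The derivative $\psi:=D\varphi^s$ is real. It solves a real equation of some order $n'\le\nu$, whose characteristic roots have modulus at most one. Suppose that $\psi$ has $n'$ zeros in $[-r_0,r_0]$. By Rolle's theorem, the suprema over this interval satisfy

$$\sup|\psi^{(j)}|\le(2r_0)^{n'-j}\sup|\psi^{(n')}|\qquad\text{for }j<n'.$$

The equation then gives

$$\sup|\psi^{(n')}|\le\big((1+2r_0)^{n'}-1\big)\sup|\psi^{(n')}|.$$

Choose $r_0$ with $(1+2r_0)^\nu<2$. Then $\psi=0$. So $\psi$ either vanishes identically or has fewer than $\nu$ zeros in the interval. □

**Proof of Lemma 7.3.** Let $\Delta_\Sigma(z)$ be the minor of $A(z)$ on a set $\Sigma$ of $n$ rows. By the Cauchy–Binet formula,

$$\det G_\Omega(z)=\sum_\Sigma\Big(\prod_{i\in\Sigma}\Omega_i\Big)\Delta_\Sigma(-z)\Delta_\Sigma(z).$$

If $\Delta_\Sigma$ has degree $j$ and leading coefficient $c_\Sigma\ne0$, then

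$$\Delta_\Sigma(-z)\Delta_\Sigma(z)=c_\Sigma^2(-z^2)^j\big(1+O(1/|z|)\big).$$

Let $|z|>C_0$ and $|\operatorname{Re}z|<|z|/C_0$. Then $-z^2$ has argument $O(1/C_0)$. If $C_0$ is large, every non-zero term of the sum has positive real part, whatever $\Omega$ is. So $\det G_\Omega(z)\ne0$. □

**Proof of Lemma 7.4.** We have $v_\pm=\beta^\pm w_\pm$ and $w_\pm=(|w|\pm w)/2$. Hence

$$v=Uw+U'|w|,\qquad\alpha^+v_+-\alpha^-v_-=Vw+V'|w|,$$

with the diagonal matrices

$$U,U':=\tfrac12(\beta^+\pm\beta^-),\qquad V,V':=\tfrac12(\alpha^+\beta^+\pm\alpha^-\beta^-).$$

Put $\Omega:=VU^{-1}$, which is positive, and define

$$K(z):=U^{-1}\Big(A(z)G_\Omega(z)^{-1}A(-z)^{\mathsf T}(\Omega U'-V')-U'\Big).$$

Eliminating $w$ from (3) shows that $G_\Omega(D)x$ equals $A(-D)^{\mathsf T}(\Omega U'-V')|w|$, up to a polynomial of degree less than $d$. Apply $D^dU^{-1}A(D)\operatorname{adj}G_\Omega(D)$ to this relation. The result is (4) with $q=q_\Omega$.

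To show contractivity, take a real $\xi$ with $\det G_\Omega(\mathrm i\xi)\ne0$. Let $\hat e\in\mathbb C^m$ be arbitrary, and put

$$\hat w:=K(\mathrm i\xi)\hat e,\qquad s^\pm:=(\hat e\pm\hat w)/2.$$

By the definition of $K$, the vector $\beta^+s^+-\beta^-s^-$ lies in the range of $A(\mathrm i\xi)$. The vector $\alpha^+\beta^+s^+-\alpha^-\beta^-s^-$ lies in the kernel of $A(-\mathrm i\xi)^{\mathsf T}=A(\mathrm i\xi)^\ast$. So the two vectors are orthogonal.

Let $\Gamma$ be the common value of $(\alpha_i^++\alpha_i^-)\beta_i^+\beta_i^-$. The real part of the orthogonality relation reads

$$\Gamma\operatorname{Re}\langle s^+,s^-\rangle=\sum_i\Big(\alpha_i^+|\beta_i^+s_i^+|^2+\alpha_i^-|\beta_i^-s_i^-|^2\Big)\ge0.$$

Since $4\operatorname{Re}\langle s^+,s^-\rangle=\|\hat e\|^2-\|\hat w\|^2$, we obtain $\|K(\mathrm i\xi)\|\le1$. As $K$ is rational, the bound extends to the finitely many remaining $\xi$. □

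### 7.6 Proof of Corollary 4.2

**First Proposition.** The objective $\mathcal J$ is bounded on $\mathcal B_h$. Comparison with $\hat x_h\in\mathcal B_h$ gives $r(x_{h,\omega})^2\le\varepsilon^2+O(\omega)$. So the procedure stops. If it stops at $\omega=1$, the same comparison gives $\delta\le\varepsilon+\varepsilon^2/2$.

Otherwise, let $(\mathcal J_1,r_1)$ and $(\mathcal J_2,r_2)$ be the values at the last two parameters, $2\omega$ and $\omega$. Both $\mathcal J$ and $r$ are convex. Moving each minimizer towards the other therefore gives

$$\mathcal J_2-\mathcal J_1+\frac{r_1(r_2-r_1)}{2\omega}\ge0,\qquad\mathcal J_1-\mathcal J_2+\frac{r_2(r_1-r_2)}{\omega}\ge0.$$

Adding these yields $(r_1-r_2)(2r_2-r_1)\ge0$. Since $r_1>2\varepsilon\ge r_2$, it follows that $r_2>\varepsilon\ge r(\hat x_h)$. Comparison with $\hat x_h$ now gives $\mathcal J_2\le\mathcal J(\hat x_h)$, so $\delta\le\varepsilon$.

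**Second Proposition.** The midpoint $x'$ of $x_{h,\omega}$ and $x^\star$ obeys the bounds and has $r(x')\le\rho/2$. Hence

$$-\Lambda\rho/2\le\mathcal J(x')-\mathcal J(x^\star)\le\delta/2-\tfrac18\|Q(x_{h,\omega}-x^\star)\|_{L^2}^2.$$

Insert $\delta,\rho\le2\varepsilon$. □

### 7.7 Proof of Proposition 4.3

In both examples $T=1$ and $\mathcal J=0$.

**First Proposition.** Take $\dot y=0$ and $u=t^p$, with bounds $\pm2$. On an interval $I_j$, the squared $L^2$ distance from $t^p$ to the polynomials of degree $p-1$ equals $c_p|I_j|^{2p+1}$, with $c_p>0$. By convexity,

$$\rho^2\ge c_p\sum_j|I_j|^{2p+1}\ge c_pN^{-2p}.$$

**Second Proposition.** Identify $\mathbb R^2$ with $\mathbb C$. With bounds $\pm(k+3)$ on all real components, take

$$\dot y=u,\qquad t^{k+1}u=\big(\mathrm i+(k+1)t^k\big)y,\qquad y(1)=1.$$

The function $y^\star(t)=t^{k+1}\exp\big(\mathrm i(1-t^{-k})/k\big)$, with $u^\star=\dot y^\star$, is feasible.

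Let $\rho\le\varepsilon$. Then $F:=t^{k+1}\dot y_h-(\mathrm i+(k+1)t^k)y_h$ has $L^2$ norm at most $2\varepsilon$. Moreover $|D(y_h/y^\star)|=|F|\,t^{-2k-2}$. Integration from $t=1$ gives

$$|y_h(t)/y^\star(t)-1|\le3\varepsilon\,t^{-2k-3/2}\le\tfrac12\qquad\text{for }t\ge\tau:=(6\varepsilon)^{2/(4k+3)}.$$

On $[\tau,1]$, the function $\operatorname{Re}y_h$ thus has the sign of $y^\star$ whenever $y^\star$ is real. For small $\varepsilon$, it changes sign at least $c\tau^{-k}$ times. A continuous piecewise polynomial of degree $p$ on $N$ intervals changes sign at most $Np$ times. □

## 8 Conclusions

For problem (1) under (A.1)–(A.3), high order on adapted meshes is a property of the problem class. It need not be assumed of the individual solution. Chattering, state constraints of high order, singular arcs and high-index equations together cost at most a factor $\varepsilon^{-o(1)}$ in the number of intervals.

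The gap and residual measures of [17] are what allow a statement without uniqueness. They let us exchange an arbitrary minimizer for the extremal of a penalty functional, whose switches can be counted.

### Recommendations for Future Research

**Finding the meshes.** Our meshes are built from the exact minimizer of $\Phi$. We have not shown that a refinement loop finds comparable meshes at a cost close to their size. The constants in our proofs are also far too large to guide an implementation.

**Polylogarithmic size.** We do not know whether the bound in Theorem 4.1(b) can be replaced by a power of $\log(1/\varepsilon)$.

**Variable coefficients.** The example in Proposition 4.3(b) rests on an irregular singular point at $t=0$. We do not know whether Theorem 4.1(a) extends to analytic coefficients once such points are excluded.
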